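# THE NECESSITY OF TUBULARITY FOR THE CONVERGENCE OF PENALTY TRAJECTORIES IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champion proved that, for a wide class of penalty functions, the penalty trajectory of a convex program converges when all the data are tubular. We prove two converses. Every finite convex function which is not tubular is the objective of a linearly constrained program whose trajectory does not converge, for some smooth penalty covered by his theorem. Every such function also makes the exponential penalty trajectory oscillate when it is used as a constraint, together with two extra variables, three affine constraints and a suitable $C^\infty$ quasianalytic objective. For the power barriers $(-t)^{1-q}$, $q>1$, under Slater's condition, tubularity can be weakened. We find the weakest conditions on an individual objective or constraint which ensure convergence to the $\theta$-center whenever the other data are quasianalytic.

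**Keywords.** Convex programming, penalty methods, tubular functions, counterexamples.

**MSC 2020.** 90C25, 49M37, 65K10.

## 1. Introduction

We study the convex program

$$(\mathrm{CP}_0)\qquad \operatorname{Inf}\{\Phi_0(x):\ \Phi_i(x)\le 0,\ i=1,\dots,M\}$$

and its approximations by means of a penalty function $\theta$,

$$(\mathrm{CP}_r)\qquad \operatorname{Inf}\Big\{\Phi_0(x)+r\sum_{i=1}^M\theta\big(\Phi_i(x)/r\big):\ x\in\mathbb R^N\Big\}.$$

Under standard assumptions, the solutions $x_r$ of $(\mathrm{CP}_r)$ approach the optimal set as $r\to0$. If this set is not a singleton, the trajectory $(x_r)$ need not have a limit.

For the usual penalties, convergence holds in linear programming [2]. It was extended to analytic or weakly analytic data for the logarithmic barrier [10, 9], and to quasianalytic data for the exponential penalty [1] and for general penalties [5]. Champion [4] then replaced quasianalyticity by the weaker property of *tubularity*, adapted from a property of convex sets used in the study of the Pólya algorithm [8].

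Some assumption is needed. Nonconvergent trajectories are constructed in [4, Theorem 5.5], by Gilbert, Gonzaga and Karas [6] with $C^\infty$ data, and by Bolte and Pauwels [3] for a Legendre function on a square. In each case the offending function is built for the purpose, so these examples do not say whether tubularity is the right assumption. The closest necessity result we know is that of Huotari and Li [7], which relates tubularity of sets to the continuity of the $\ell^\infty$ metric projection.

In this paper the non-tubular function is given in advance, and is an arbitrary finite convex function. We show that it always produces a nonconvergent trajectory:

- as an objective, with affine constraints and a suitable penalty (Theorem 4.1);
- as a constraint, with the exponential penalty and otherwise smooth quasianalytic data (Theorem 4.2).

Thus the tubular functions form the largest class of finite convex functions, containing the affine ones, for which Champion's theorem is true. Not one finite convex function can be added, even for the exponential penalty alone, if the class is to allow additive constants and extra variables.

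For the inverse barrier and the other power barriers there is room for improvement, and we determine how much under Slater's condition (Theorems 5.1 and 5.2). There the property characterized is convergence to the $\theta$-center, rather than convergence to some point. We do not treat the logarithmic barrier.

Section 2 recalls the facts we need from [4]. Section 3 introduces tubularity of finite order. The converses are proved in §4, and §5 deals with power barriers.

## 2. Penalty methods and the convergence theorem

We call $(\mathrm{CP}_0)$ **admissible** if it satisfies hypotheses $(H_0)$ and $(H_2)$ of [4]:

- $\Phi_0$ is closed proper convex, and $\Phi_1,\dots,\Phi_M$ are finite convex;
- the optimal set $S$ is nonempty and compact;
- there is no nontrivial segment on which $\Phi_0,\dots,\Phi_M$ are all constant.

We use two families of penalties.

A function $\theta\in C^1(\mathbb R)$ is a **rapid penalty** if $\theta'$ is an increasing bijection from $\mathbb R$ onto $]0,+\infty[$ and

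$$\lim_{s\to+\infty}\theta'(-\lambda s)/\theta'(-s)=0\qquad\text{for all }\lambda>1. \tag{1}$$

The basic example is $\theta=\exp$. By (1), $\theta$ is bounded below, and by l'Hôpital's rule $\theta-\inf\theta$ has the same decay property. It follows that

$$r\,\theta^{-1}\Big(\frac1m\sum_{i=1}^m\theta(y_i/r)\Big)\longrightarrow\max_i y_i\qquad\text{for } y\in\,]-\infty,0[^m .$$

Hence rapid penalties satisfy hypotheses $(H_1)$, $(H_3)$ and $(H_4)$ of [4], with rescaling $\alpha(r)=r$.

For $q>1$, the **power barrier** is $\theta_q(t)=(-t)^{1-q}/(q-1)$ for $t<0$, and $+\infty$ otherwise. The inverse barrier is $\theta_2$. With these penalties, admissibility also includes Slater's condition: some $\hat x\in\operatorname{dom}\Phi_0$ satisfies all the constraints strictly. Let $I$ be the set of constraints which do not vanish identically on $S$. The $\theta_q$-center of [4] is the unique minimizer $x^*$ over $S$ of

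$$B(x)=\sum_{i\in I}\theta_q(\Phi_i(x)). \tag{2}$$

The value $B(x^*)$ is finite.

**Definition 2.1.** Let $\Phi$ be closed proper convex. A **flat** of $\Phi$ is a pair $(x,d)$, with $d\ne0$, such that $\Phi$ is finite and constant on $[x,x+d]$. Following [4], $\Phi$ is:

- **quasianalytic** if it is constant on the line $x+\mathbb Rd$ for every flat $(x,d)$;
- **tubular** if for every flat there are a neighbourhood $V$ of $x$ and $\varepsilon>0$ such that $s\mapsto\Phi(z+sd)$ is nonincreasing on $[0,\varepsilon]$ for all $z\in V$ with $\Phi(z)\le\Phi(x)+\varepsilon$.

Quasianalytic convex functions are tubular [4, Proposition 4.4]. A finite strictly convex function of some of the variables is quasianalytic. Tubularity is preserved by adding a constant, or variables on which the function does not depend.

**Theorem 2.2** ([4, Theorems 2.1 and 5.1, Lemma 2.2]; see also [5]). *Let $\theta$ be a rapid penalty or a power barrier, and let $(\mathrm{CP}_0)$ be admissible. Then $(\mathrm{CP}_r)$ has a unique solution $x_r$. The trajectory is bounded as $r\to0$, and its cluster points lie in $S$. If $\Phi_0,\dots,\Phi_M$ are tubular, it converges to the $\theta$-center.*

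We shall use the optimality condition: $z=x_r$ if and only if

$$\xi_0+\sum_{i=1}^M\theta'\big(\Phi_i(z)/r\big)\,\xi_i=0\qquad\text{for some }\xi_i\in\partial\Phi_i(z), \tag{3}$$

where $z$ must be strictly feasible in the case of a barrier. For $\theta_q$, the coefficients in (3) are $r^q|\Phi_i(z)|^{-q}$.

## 3. Tubularity and tubularity of finite order

A **test sequence** at $x$ is a sequence $(z_k,\xi_k)$ such that $z_k\to x$, $\xi_k\in\partial\Phi(z_k)$ and $(\xi_k)$ is bounded. The next lemma is a variant of [4, Proposition 4.4 iv].

**Lemma 3.1.** *i. If $\Phi$ is tubular, then for every flat $(x,d)$ and test sequence at $x$, one has $\langle\xi_k,d\rangle\le0$ for large $k$.*

*ii. Let $\Phi$ be a finite convex function, or the indicator function of a nonempty closed convex set. If $\Phi$ is not tubular, there are a flat $(x,d)$ and a test sequence at $x$ with $\langle\xi_k,d\rangle>0$ for all $k$.*

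*Proof.* i. For large $k$ we have $z_k\in V$ and $\Phi(z_k)\le\Phi(x)+\langle\xi_k,z_k-x\rangle\le\Phi(x)+\varepsilon$. Hence $\varepsilon\langle\xi_k,d\rangle\le\Phi(z_k+\varepsilon d)-\Phi(z_k)\le0$.

ii. There are a flat $(x,d)$ and points $z_k'\to x$ of $\operatorname{dom}\Phi$ such that $s\mapsto\Phi(z'_k+sd)$ fails to be nonincreasing on $[0,1/k]$. If $\Phi$ is finite, then $\Phi'(z_k;d)>0$ at some $z_k\in[z_k',z_k'+d/k]$. This gives $\xi_k$, and subgradients are locally bounded.

If $\Phi$ is the indicator function of $K$, then $z_k'+d/k\notin K$. Let $z_k$ be the projection of this point on $K$, and set $\xi_k=z_k'+d/k-z_k$. Then $\xi_k\in\partial\Phi(z_k)$, $\xi_k\to0$ and $\langle\xi_k,d\rangle\ge k\|\xi_k\|^2>0$. **Q.E.D.**

For barriers, we shall allow $\langle\xi_k,d\rangle$ to be positive but small.

**Definition 3.2.** Let $q>1$, and let $\Phi$ be closed proper convex.

i. $\Phi$ is **$q$-tubular from below** if

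$$\limsup_k\ \langle\xi_k,d\rangle/s_k^{\,q}\le0$$

for every flat $(x,d)$ and test sequence at $x$ with $s_k:=\Phi(x)-\Phi(z_k)>0$.

ii. $\Phi$ is **$q$-tubular from above** if

$$\limsup_k\ \langle\nu_k,d\rangle/h_k^{\,q}\le0$$

for every flat $(x,d)$ and test sequence at $x$ with $\Phi(z_k)\ge\Phi(x)$, $\xi_k\neq0$ and

$$\nu_k:=\frac{\xi_k}{\|\xi_k\|}\to\nu,\qquad h_k:=\langle\nu_k,z_k-x\rangle>0,\qquad \liminf_k\frac{\langle\nu,z_k-x\rangle}{h_k}\ge1. \tag{4}$$

Here $h_k$ is the distance from $x$ to the hyperplane with normal $\xi_k$ which supports the sublevel set at $z_k$. Both notions are invariant under affine changes of variables, since a change of norm multiplies $\nu_k$ by scalars with a positive limit.

**Remark.** Both properties hold if, for all flats and test sequences,

$$\max\{\langle\xi_k,d\rangle,0\}=o\big(|\Phi(z_k)-\Phi(x)|^q\big). \tag{5}$$

For ii, use $0\le\Phi(z_k)-\Phi(x)\le\|\xi_k\|h_k$. In particular, tubular functions have both properties.

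From now on, $\omega(s)=\int_0^se^{-1/\tau}d\tau$ for $s>0$, and $\omega(s)=0$ for $s\le0$. This function is convex and $C^\infty$, with $\omega''>0$ on $]0,+\infty[$.

**Proposition 3.3.** *For $1<\kappa<\infty$, consider the convex functions on $\mathbb R^2$*

$$\varphi_\kappa(t,y)=(|t|^\kappa+|y|^\kappa)^{1/\kappa}-t-y,\qquad \varphi_\infty(t,y)=\omega\big(\sqrt{t^2+y^2}-t\big)-y .$$

*None of them is tubular. For $1<\kappa\le\infty$, each of the two properties of Definition 3.2 holds for $\varphi_\kappa$ if and only if $q<\kappa$.*

*Proof.* The $\ell^\kappa$ norm is affine only along rays from the origin. By homogeneity, the flats of $\varphi_\kappa$ therefore lie in its zero set, which consists of the two nonnegative half-axes. By symmetry we need only consider $\{y=0,\ t\ge0\}$.

On a flat of $\varphi_\infty$, the strict convexity of $\omega$ on $[0,+\infty[$ forces $\sqrt{t^2+y^2}-t$, and hence $y$, to be constant. So the flat lies in the same half-axis.

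All these functions are nonincreasing in $t$. Thus $\langle\xi_k,d\rangle\le0$ if $d$ points towards increasing $t$. Otherwise $x=(t_0,0)$ with $t_0>0$. Near such a point the functions are $C^1$ and equal to $-y(1+o(1))$. Moreover, for $y\ne0$,

$$-\partial_t\varphi_\kappa\asymp|y|^\kappa,\qquad 0<-\partial_t\varphi_\infty\le e^{-c/y^2} \tag{6}$$

with some $c>0$. This excludes tubularity by Lemma 3.1, and gives (5) for $q<\kappa$. For $q\ge\kappa$, the points $(t_0,1/k)$ violate property i and the points $(t_0,-1/k)$ violate property ii. **Q.E.D.**

Given a flat $(x,d)$, we often work in **normal coordinates**. After an affine change of variables and the subtraction of a constant, we have

$$z=(t,y)\in\mathbb R\times\mathbb R^n,\quad n=N-1,\qquad x=0,\quad d=(1,0),\quad \Phi(0)=0 .$$

Then $\Phi(t,0)=0$ on $[0,1]$, and by convexity $\Phi(t,0)\ge0$ for all $t$. Unless stated otherwise, we write $z_k=(t_k,y_k)$ and $\xi_k=(\beta_k,\eta_k)$.

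## 4. The necessity of tubularity

### 4.1. The two converses

**Theorem 4.1.** *Let $\Phi$ be a finite convex function on $\mathbb R^N$, or the indicator function of a nonempty closed convex set. The following are equivalent.*

*(a) $\Phi$ is tubular.*

*(b) For every rapid penalty, and every admissible program with objective $\Phi$ and affine constraints, the trajectory converges.*

*If (a) fails, then (b) fails with a $C^\infty$ penalty and at most $2N+1$ constraints.*

For constraints, the penalty can be fixed in advance.

**Theorem 4.2.** *Fix a rapid penalty, for instance $\theta=\exp$, and let $\Phi$ be a finite convex function on $\mathbb R^N$. The following are equivalent.*

*(a) $\Phi$ is tubular.*

*(b) The trajectory converges for every admissible program in variables $(z,z')\in\mathbb R^N\times\mathbb R^m$, $m\geq 0$, which has one constraint of the form $\Phi(z)-c\le0$ and whose other functions are $C^\infty$ and quasianalytic.*

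*If (a) fails, then (b) fails with $m=2$ for a program which satisfies Slater's condition and whose other constraints are three affine inequalities.*

In both theorems, (a) implies (b) by Theorem 2.2. The converses are proved in §4.2 and §4.3.

**Example.** The Fischer–Burmeister function $\varphi_2$ is not tubular. Hence the exponential penalty trajectory can fail to converge in $\mathbb R^4$ with a $C^\infty$ quasianalytic objective, three linear inequalities and one second-order cone constraint.

### 4.2. Non-tubular objectives

The idea is to choose the points and their multipliers first. The constraints are placed at different levels, so that a single rapid penalty can then be made to produce all these multipliers.

*Proof of Theorem 4.1.* Suppose that $\Phi$ is not tubular. Take the test sequence of Lemma 3.1 ii in normal coordinates, so that $\beta_k>0$. Along a subsequence, $\xi_k\to(\beta,\eta)\in\partial\Phi(0)$. Since $0\le\beta\le\Phi(1,0)=0$, we get

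$$\Phi(t,y)\ge\langle\eta,y\rangle\qquad\text{for all }(t,y). \tag{7}$$

If $y_k=0$ and $t_k<1$, then $\beta_k(1-t_k)\le-\Phi(t_k,0)\le0$, which is impossible. So we may assume that all the $y_k$ are nonzero. As they are countably many, there is a basis of $\mathbb R^n$ in which none of them has a zero coordinate. After extracting a subsequence and changing signs, all the coordinates $y_{k,j}$ are positive.

We minimize $\Phi$ subject to $-\langle\eta,y\rangle\le0$ (omitted if $\eta=0$) and to $N$ pairs of *box constraints*:

$$y_j-j\le0,\quad -2y_j-j\le0\quad(1\le j\le n),$$

$$t-\tfrac12-N\le0,\quad \tfrac12-t-N\le0 .$$

Denote the box constraints by $\Phi_1,\dots,\Phi_{2N}$. The feasible set is a polytope containing $0$, and the program is admissible.

Let $r,\varepsilon>0$. Call a point $z=(t,y)$ **$(r,\varepsilon)$-balanced** if its slacks $a_i=-\Phi_i(z)$ lie in $[\frac12,N+1]$ and there are multipliers $\lambda_i\in\,]0,\varepsilon]$ such that

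$$0\in\partial\Phi(z)-e^{-\langle\eta,y\rangle/r}(0,\eta)+\sum_{i=1}^{2N}\lambda_i\nabla\Phi_i, \tag{8}$$

$$a_i\le a_l\ \Longrightarrow\ \lambda_l\le\lambda_i\,e^{-(a_l-a_i)/\varepsilon}. \tag{9}$$

By (9), equal slacks have equal multipliers. It suffices to check (9) for consecutive slacks.

*Step 1: for all $r,\varepsilon$, there are $(r,\varepsilon)$-balanced points arbitrarily close to $(0,0)$.*

Set

$$\rho_k=\eta_k-e^{-\langle\eta,y_k\rangle/r}\eta,\qquad \delta_k=(\|\rho_k\|+\beta_k)^{1/N}.$$

Both tend to $0$. At $z_k$ we assign the multipliers as follows.

| slack | $j-y_{k,j}$ | $j+2y_{k,j}$ | $N-\frac12+t_k$ | $N+\frac12-t_k$ |
|---|---|---|---|---|
| multiplier | $2\delta_k^{\,j}-\rho_{k,j}$ | $\delta_k^{\,j}$ | $\beta_k+\beta_k^2$ | $\beta_k^2$ |

Then (8) holds with the subgradient $\xi_k$. Since $|\rho_{k,j}|$ and $\beta_k$ are at most $\delta_k^N$, the multipliers are positive for large $k$, and they tend to $0$.

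Order the slacks increasingly. Within the $j$-th pair, $j\le n$, the slack increases by $3y_{k,j}\to0$ and the ratio of the multipliers tends to $\frac12$. For any other two consecutive slacks, the gap is bounded and the ratio tends to $0$. So (9) holds for large $k$.

*Step 2: for all $r,\varepsilon$, there are $(r,\varepsilon)$-balanced points arbitrarily close to $(\frac12,0)$.*

For small $\delta>0$, put $\tau_j=\delta^{4N-j}$ and

$$E(t,y)=\Phi(t,y)+re^{-\langle\eta,y\rangle/r}+\tfrac12\big(t-\tfrac12\big)^2+\delta^{4N}\sum_{j=1}^n\big(e^{y_j/\tau_j}+e^{-2y_j/\tau_j}\big).$$

By (7), the first two terms add up to at least $r$. Thus $E$ is closed and coercive, and has a minimizer $z=(t,y)$. Comparison with $E(\frac12,0)=r+2n\delta^{4N}$ gives

$$|t-\tfrac12|\le2\sqrt n\,\delta^{2N},\qquad |y_j|\le\tau_j\log(2n). \tag{10}$$

To a constraint with slack $a$ in the $j$-th pair we assign the multiplier

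$$\delta^je^{-(a-j)/\tau_j}\quad\text{if } j\le n,\qquad\qquad \delta^N-\tfrac12(a-N)\quad\text{if } j=N .$$

Then (8) is exactly the condition $0\in\partial E(z)$.

By (10), as $\delta\to0$ the slacks of the $j$-th pair tend to $j$, and its multipliers lie between two positive constant multiples of $\delta^j$. This gives (9) between different pairs. Within a pair, the derivative of the logarithm of the multiplier with respect to $a$ is $-1/\tau_j$ if $j\le n$, and at most $-1/(4\delta^N)$ if $j=N$. So $z$ is balanced for small $\delta$.

*Step 3: construction of the penalty.*

Let $r_m=(4N+4)^{-m}$ for $m\geq1$. We define $\varepsilon_m$ inductively below. Choose an $(r_m,\varepsilon_m)$-balanced point $z^m$ within distance $\varepsilon_m$ of $(0,0)$ if $m$ is even, and of $(\frac12,0)$ if $m$ is odd. Let $a_i^m$ and $\lambda_i^m$ be its slacks and multipliers. We prescribe the values

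$$H(1)=1,\qquad H(a^m_i/r_m)=-\log\lambda^m_i .$$

The nodes of stage $m$ lie in $[1/(2r_m),(N+1)/r_m]$. These intervals are disjoint, lie to the right of $1$, and move to $+\infty$.

We take $\varepsilon_m$ so small that $\varepsilon_m(1+\|\eta\|)\le r_m$ and that $-\log\varepsilon_m$ exceeds all previously prescribed values by at least $(N+1)/r_m$. Together with (9), this makes $H(s)-s$ nondecreasing on the set of nodes. By inserting a smooth step between consecutive nodes, we extend $H(s)-s$ to a nondecreasing $C^\infty$ function on $\mathbb R$ which vanishes for $s\le1$.

Define $\theta$ by $\theta'(-s)=e^{-H(s)}$. Since $H'\ge1$, this is a $C^\infty$ rapid penalty. By construction,

$$\theta'\big(\Phi_i(z^m)/r_m\big)=\lambda_i^m .$$

Also $\theta'=\exp$ on $[-1,+\infty[$, and $|\langle\eta,y^m\rangle|\le r_m$. Therefore (8) is the optimality condition (3), and $z^m=x_{r_m}$. The trajectory has both $(0,0)$ and $(\frac12,0)$ as cluster points. **Q.E.D.**

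### 4.3. Non-tubular constraints

The penalty is now fixed, and we use the objective to lead the trajectory through prescribed points. Prescribing gradients along a sequence is also the principle of the examples in [3, 4, 6]. In the version we need, the points themselves depend on $r$.

**Lemma 4.3.** *For each $k$, let $p_k(r)\in\mathbb R^m$ and $v_k(r)\in\mathbb R^m\setminus\{0\}$ be defined for small $r>0$. Assume that, as $r\to0$,*

$$p_k(r)\to p_k,\qquad v_k(r)\to0,\qquad v_k(r)/\|v_k(r)\|\to\nu_k .$$

*Assume also that $\langle\nu_k,p_k\rangle>0$ for all $k$ and that $p_k\to0$. Then there are a strictly convex $F\in C^\infty(\mathbb R^m)$ with minimum $F(0)=0$, increasing integers $k_j\equiv j\pmod 2$, and $r_j\to0$ such that*

$$\nabla F\big(p_{k_j}(r_j)\big)=v_{k_j}(r_j)\qquad\text{for all } j .$$

*Proof.* We construct $C^\infty$ functions $F_j$ and radii $\rho_j$ such that $F_j$ vanishes for $\|p\|\le\rho_j$ and has a positive definite Hessian for $\|p\|>\rho_j$. Start with $F_0(p)=\omega(\|p\|^2-1)$, $\rho_0=1$ and $k_0=0$.

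Given $F_{j-1}$, choose $k=k_j>k_{j-1}$ of the required parity with $\|p_k\|<\rho_{j-1}$. Set $\rho_j=\langle\nu_k,p_k\rangle/4$, so that $\rho_j\le\rho_{j-1}/4$. For small $r$, write

$$\bar p=p_k(r),\qquad \nu=\frac{v_k(r)}{\|v_k(r)\|},\qquad \gamma=\langle\nu,\bar p\rangle,\qquad a=\nu-\frac{\gamma\,\bar p}{2\|\bar p\|^2}.$$

Then $3\rho_j<\gamma\le\|\bar p\|<\rho_{j-1}$, $\|a\|\le1$ and $\langle a,\bar p\rangle=\gamma/2$. Define

$$G_r(p)=\frac{\omega(\langle a,p\rangle-\rho_j)}{\omega'(\gamma/2-\rho_j)}+\frac{\gamma\,\omega(\|p\|^2-\rho_j^2)}{4\|\bar p\|^2\,\omega'(\|\bar p\|^2-\rho_j^2)} .$$

This function vanishes for $\|p\|\le\rho_j$, has a positive definite Hessian elsewhere, and satisfies $\nabla G_r(\bar p)=\nu$. It is bounded on compact sets uniformly for small $r$, as is each of its derivatives.

Let $\chi$ be a smooth cutoff equal to $1$ for $\|p\|\le\frac32\rho_{j-1}$ and to $0$ for $\|p\|\ge2\rho_{j-1}$. Set

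$$F_j=F_{j-1}+\|v_k(r)\|\,\chi\,G_r .$$

Since $v_k(r)\to0$, we can choose $r=r_j\le1/j$ so that the added term has $C^j$ norm at most $2^{-j}$, and the Hessian remains positive definite on the compact annulus $\frac32\rho_{j-1}\le\|p\|\le2\rho_{j-1}$. Then $F_j$ has the required properties, and $\nabla F_j(\bar p)=v_k(r_j)$. Later terms vanish for $\|p\|\ge2\rho_j$, so they do not alter this gradient.

The limit $F$ is $C^\infty$, with $F(0)=0$ and $\nabla F(0)=0$. Near each $p\ne0$ it coincides with $F_j$ for large $j$. Its Hessian is thus positive definite outside the origin, and $F$ is strictly convex. **Q.E.D.**

*Proof of Theorem 4.2.* Suppose that $\Phi$ is not tubular, and take the sequence of Lemma 3.1 ii in normal coordinates. We may assume that $|t_k|<\frac14$ and $|\Phi(z_k)|<\frac14$. For odd $k$, replace $z_k$ by $(\frac12,0)$ and $\xi_k$ by a subgradient at that point. Then $\beta_k=0$ for odd $k$, and $\beta_k>0$ for even $k$.

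Introduce real variables $u,w$ and write $p=(y,u,w)$. Consider the program

$$\operatorname{Inf}\{F(p):\ \Phi(t,y)-1\le0,\ \ -1-t-u\le0,\ \ t-2\le0,\ \ -w\le0\}.$$

For any strictly convex $F$ minimized at $0$, this program is admissible, satisfies Slater's condition, and has a quasianalytic objective.

Put $g(s)=\theta'(-s)$, $a_k=1-\Phi(z_k)$ and $w_k=1/(2k)$, so that $w_k<a_k<2-t_k$. Define $\sigma_k(r)$ by

$$g\big(\sigma_k(r)/r\big)=\beta_k\,g(a_k/r)+g\big((2-t_k)/r\big). \tag{11}$$

For odd $k$, $\sigma_k(r)=\frac32$. For even $k$, (1) shows that the right side of (11) is $(\beta_k+o(1))\,g(a_k/r)$ as $r\to0$. For any $\lambda>1$, it therefore lies eventually between $g(\lambda a_k/r)$ and $g(a_k/(\lambda r))$. Hence $\sigma_k(r)\to a_k$, however small $\beta_k$ may be.

Set

$$p_k(r)=\big(y_k,\ \sigma_k(r)-1-t_k,\ w_k\big),$$

$$v_k(r)=\big(-g(a_k/r)\,\eta_k,\ \ g(\sigma_k(r)/r),\ \ g(w_k/r)\big).$$

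At the point $(t_k,p_k(r))$, the $t$-component of (3) is (11). The other components read $\nabla F(p_k(r))=v_k(r)$.

As $r\to0$, $p_k(r)$ tends to $p_k=(y_k,-\Phi(z_k)-t_k,w_k)$ for even $k$, and to $p_k=(0,0,w_k)$ for odd $k$. In both cases $p_k\to0$. Moreover $v_k(r)\to0$, and by (1) its direction tends to $\nu_k=(0,0,1)$. Finally, $\langle\nu_k,p_k\rangle=w_k>0$.

With the function $F$ given by Lemma 4.3, we obtain $x_{r_j}=(t_{k_j},p_{k_j}(r_j))$. The first coordinate tends to $0$ along even $j$ and equals $\frac12$ for odd $j$. **Q.E.D.**

### 4.4. The role of the penalty in Theorem 4.1

The two theorems cannot be given the same form. For objectives, the exponential penalty with affine constraints does not detect every failure of tubularity.

**Proposition 4.4.** *For $\theta=\exp$, every admissible program with the non-tubular objective $\varphi_\infty$ and affine constraints has a convergent trajectory.*

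*Proof.* Let $v$ be the optimal value. As the constraints are affine, there are $\lambda_i\ge0$ with $\varphi_\infty+\sum_i\lambda_i\Phi_i\ge v$ everywhere. Put $c_i=\Phi_i(x_r)/r$. Comparison with an optimal point gives

$$\varphi_\infty(x_r)+r\sum_ie^{c_i}\le v+Mr,$$

and hence $\sum_i(e^{c_i}-\lambda_ic_i)\le M$. So the $c_i$ are bounded above, and $\varphi_\infty(x_r)=v+O(r)$.

Suppose that $x\neq x'$ are cluster points, and let $d=x'-x$. The set $J=\{i\geq1:\Phi_i(x)\ne\Phi_i(x')\}$ is nonempty by admissibility. Exchanging $x$ and $x'$ if necessary, assume that $\max_J\Phi_i(x')\le\max_J\Phi_i(x)$. Then $\langle\nabla\Phi_i,d\rangle<0$ for each $i\in J$ attaining the latter maximum. Along a sequence with $x_r\to x$, these indices dominate the sum obtained by pairing (3) with $d$. Hence $\langle\xi_0,d\rangle\ge e^{-C/r}$ for some $C$ and all small $r$ in the sequence.

Now $(x,d)$ is a flat of $\varphi_\infty$. By the proof of Proposition 3.3, $v=0$ and $x=(t_0,0)$ with $t_0>0$. The second coordinate of $x_r$ is therefore $O(r)$, and (6) gives $\langle\xi_0,d\rangle\le e^{-c'/r^2}$ for some $c'>0$. This is a contradiction. **Q.E.D.**

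We do not determine the exact class of objectives for the exponential penalty alone.

## 5. The exact conditions for power barriers

### 5.1. The convergence result

**Theorem 5.1.** *Let $\theta=\theta_q$ with $q>1$, and let $(\mathrm{CP}_0)$ be admissible, Slater's condition included. If $\Phi_0$ is $q$-tubular from above and $\Phi_1,\dots,\Phi_M$ are $q$-tubular from below, then $x_r$ converges to the $\theta_q$-center.*

By Proposition 3.3, this strictly extends Theorem 2.2 for these barriers. It also shows that Theorem 4.2 does not extend to them: $\varphi_\infty$ is an acceptable constraint for every power barrier, but not for any rapid penalty.

As in [4], we pair the optimality condition with a direction of the optimal set. The additional work is to control the terms whose sign is no longer known.

*Proof.* Suppose that $z_k=x_{r_k}\to x\ne x^*$ with $r_k\to0$. Put

$$d=x^*-x,\qquad \mu_k=r_k^q,\qquad s_{i,k}=-\Phi_i(z_k),\qquad \lambda_{i,k}=\mu_ks_{i,k}^{-q}.$$

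Let $\xi_{i,k}$ be the subgradients in (3). For $i\ge1$ we may assume that $\xi_{i,k}\to\xi_i\in\partial\Phi_i(x)$. Let $A=\{i\ge1:\Phi_i(x)=0\}$. From (3),

$$\frac{\langle\xi_{0,k},d\rangle}{\mu_k}+\sum_{i=1}^M\frac{\langle\xi_{i,k},d\rangle}{s_{i,k}^{\,q}}=0. \tag{12}$$

*Step 1: the first term of (12) has upper limit at most $0$.*

Otherwise $\langle\xi_{0,k},d\rangle\ge c\mu_k$ along a subsequence, with $c>0$. Define $\nu_k$ and $h_k$ from $\xi_{0,k}$ as in (4), and set $\varepsilon_k=(\mu_k/\|\xi_{0,k}\|)^{1/q}$. Since $z_k$ is feasible, $\Phi_0(z_k)\ge\Phi_0(x)=\Phi_0(x+d)$. Hence $\langle\xi_{0,k},x+d-z_k\rangle\le0$, and

$$0<c\,\varepsilon_k^q\le\langle\nu_k,d\rangle\le h_k\longrightarrow0. \tag{13}$$

For the Slater point $\hat x$, (3) gives constants $\delta,C>0$ such that, for large $k$,

$$\langle\xi_{0,k},\hat x-z_k\rangle\ \ge\ \sum_i\lambda_{i,k}\big(\Phi_i(z_k)-\Phi_i(\hat x)\big)\ \ge\ \delta\sum_{i\in A}\lambda_{i,k}-C\mu_k .$$

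The left side is at most $\Phi_0(\hat x)-\Phi_0(x)$. So the multipliers are bounded, and by (3) so is $\xi_{0,k}$. Thus $(z_k,\xi_{0,k})$ is a test sequence.

The left side is also $O(\|\xi_{0,k}\|)$. Hence the numbers

$$\gamma_{i,k}=\lambda_{i,k}/\|\xi_{0,k}\|=(\varepsilon_k/s_{i,k})^q$$

are bounded. We may assume that $\gamma_{i,k}\to\gamma_i$, with $\gamma_i=0$ for $i\notin A$. Then $\nu_k\to\nu=-\sum_i\gamma_i\xi_i$. As $\nu$ is a unit vector, $\Gamma=\sum_i\gamma_i^{1-1/q}$ is positive.

The subgradient inequalities at $z_k$ and at $x$ give, respectively,

$$h_k=\sum_i\gamma_{i,k}\langle\xi_{i,k},x-z_k\rangle\le\sum_i\gamma_{i,k}s_{i,k}=\varepsilon_k(\Gamma+o(1)),$$

$$\langle\nu,z_k-x\rangle=\sum_i\gamma_i\langle\xi_i,x-z_k\rangle\ge\sum_{\gamma_i>0}\gamma_is_{i,k}=\varepsilon_k(\Gamma+o(1)).$$

So (4) holds. By (13), $\liminf\langle\nu_k,d\rangle/h_k^q\ge c\,\Gamma^{-q}$. This contradicts the assumption on $\Phi_0$.

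*Step 2: the constraints.*

If $i\in A$ and $\Phi_i$ vanishes on $[x,x^*]$, the $i$-th term of (12) has upper limit at most $0$, by $q$-tubularity from below. For any other $i\in A$, the function $\Phi_i$ is negative somewhere on $[x,x^*]$. Then $\langle\xi_i,d\rangle<0$, and the term tends to $-\infty$. For $i\notin A$, the term tends to $|\Phi_i(x)|^{-q}\langle\xi_i,d\rangle$.

By (12), the second case cannot occur. So every constraint active at $x$ is active at $x^*$, and $A$ is the complement of $I$. It also follows from (12) that $\langle\zeta,d\rangle\ge0$, where

$$\zeta=\sum_{i\in I}|\Phi_i(x)|^{-q}\xi_i\in\partial B(x).$$

Hence $B(x^*)\ge B(x)$, contradicting the uniqueness of $x^*$. **Q.E.D.**

### 5.2. Neither condition can be weakened

**Theorem 5.2.** *Let $\theta=\theta_q$ with $q>1$. In each of the following cases, there is an admissible program in $N+2$ variables whose trajectory does not converge to the $\theta_q$-center.*

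*i. $\Phi$ is finite convex on $\mathbb R^N$ and is not $q$-tubular from below. The program has a constraint $\Phi-c\le0$, three affine constraints, and a $C^\infty$ quasianalytic objective.*

*ii. $\Phi$ is closed proper convex on $\mathbb R^N$ and is not $q$-tubular from above. The program has objective $\Phi$, three affine constraints, and one quasianalytic constraint.*

For ii we need to interpolate values as well as subgradients. As in [4, Theorem 5.5], we use a supremum of affine functions.

**Lemma 5.3.** *Let $p_k\to0$ and $v_k\to v$ in $\mathbb R^m$, and let $\langle v,p_k\rangle<c_k<\langle v_k,p_k\rangle$. There is a finite strictly convex $\Psi$ with $\Psi(0)=0$ and $v\in\partial\Psi(0)$ such that $\Psi(p_k)=c_k$ and $v_k\in\partial\Psi(p_k)$ for infinitely many $k$.*

*Proof.* Subtracting a linear function, we may assume $v=0$. Let $G(p)=\int_0^{\|p\|}\gamma(s)\,ds$, where $\gamma$ is continuous and strictly increasing with $\gamma(0)=0$. Then $G$ is $C^1$ and strictly convex. Since $0\ne p_k\to0$, we can choose $\gamma$ so small at the points $\|p_k\|$ that

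$$c_k'=c_k-G(p_k),\qquad v_k'=v_k-\nabla G(p_k)$$

still satisfy $0<c_k'<\langle v_k',p_k\rangle$.

The affine functions $\ell_k(p)=c_k'+\langle v_k',p-p_k\rangle$ are negative at $0$, and tend to $0$ locally uniformly. So for fixed $j$ and large $k$, we have $\ell_j(p_k)<0$ and $\ell_k(p_j)<c_j'$. Extract a subsequence along which this holds for all $j<k$, and take $\Psi=G+\max\{0,\sup_k\ell_k\}$. **Q.E.D.**

*Proof of Theorem 5.2.* We use normal coordinates for a flat and a test sequence which violate the relevant property. As before, $p=(y,u,w)$.

In both cases we shall have positive numbers $b_k\to b\in\,]0,+\infty]$. We may assume $t_k<1$, and we set

$$\sigma_k=\big(b_k+(1-t_k)^{-q}\big)^{-1/q},\qquad L=\lim_k\sigma_k\in[0,1[,\qquad u_k=\sigma_k-L-t_k\to0. \tag{14}$$

The three affine constraints are

$$-L-t-u\le0,\qquad t-1\le0,\qquad -w\le0. \tag{15}$$

In both cases the optimal set will be

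$$S=\{(t,p):\ p=0,\ -L\le t\le1,\ \Phi(t,0)=0\}\supset[0,1]\times\{0\}, \tag{16}$$

and $I$ will consist of the first two constraints in (15). By (2), the center then has $t=(1-L)/2>0$. It suffices to place points $(t_k,p_k)$ on the trajectory at parameters tending to $0$, since $t_k\to0$. These points are strictly feasible, which also gives Slater's condition.

i. Along a subsequence, $b_k=\beta_k/s_k^q$ has a limit in $]0,+\infty]$, where $s_k=-\Phi(z_k)$. We minimize $F(p)$ subject to $\Phi(t,y)\le0$ and (15).

Let $p_k=(y_k,u_k,w_k)$. At $(t_k,p_k)$, the $t$-component of (3) holds by (14). The other components read

$$\nabla F(p_k)=v_k(r):=r^q\big(-s_k^{-q}\eta_k,\ \sigma_k^{-q},\ w_k^{-q}\big).$$

The variable $w_k$ enters $r^{-q}\langle v_k(r),p_k\rangle$ only through the term $w_k^{1-q}$. Since $q>1$, we can choose $w_k\in\,]0,1/k[$ so that this scalar product is positive. Lemma 4.3 then provides $F$. As $F$ is strictly convex and minimal at $0$, (16) holds and the program is admissible.

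ii. In this part, $(\beta_k,\eta_k)$ denote the components of the unit vector $\nu_k$. Along a subsequence, $\beta_k>0$ and $\beta_k/h_k^q\to b\in\,]0,+\infty]$. From $\Phi(z_k)\ge\Phi(1,0)$ we get $\beta_k\le h_k\to0$, so $\nu=(0,\eta)$.

By (4), there are numbers $s_k$ with

$$0<s_k<\langle\eta,y_k\rangle,\qquad s_k/h_k\to1 .$$

Set $b_k=\beta_k/s_k^q$ and $r_k=\|\xi_k\|^{1/q}s_k$, so that $b_k\to b$ and $r_k\to0$. We minimize $\Phi(t,y)$ subject to $\Psi(p)\le0$ and (15).

Let $p_k=(y_k,u_k,w_k)$. Dividing (3) by $\|\xi_k\|$ and using (14), we see that $x_{r_k}=(t_k,p_k)$ provided that

$$\Psi(p_k)=-s_k,\qquad v_k:=\big(-\eta_k,\ (s_k/\sigma_k)^q,\ (s_k/w_k)^q\big)\in\partial\Psi(p_k). \tag{17}$$

We have $(s_k/\sigma_k)^q=\beta_k+O(s_k^q)=O(s_k)$ and $\langle\eta_k,y_k\rangle=h_k-\beta_kt_k=s_k+o(s_k)$. Therefore

$$\langle v_k,p_k\rangle=s_k\big(-1+\tau_k+(s_k/w_k)^{q-1}\big),$$

where $\tau_k\to0$ does not depend on $w_k$. Choose $w_k$ so that

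$$s_k/w_k=|\tau_k|^{1/(q-1)}+\sqrt{s_k}.$$

Then $p_k\to0$, $v_k\to v=(-\eta,0,0)$, and

$$\langle v,p_k\rangle<-s_k<\langle v_k,p_k\rangle .$$

Lemma 5.3 gives a strictly convex $\Psi$ which satisfies (17) for infinitely many $k$.

It remains to check (16). If $\Phi(z)\le0$, then $\langle\nu_k,z-z_k\rangle\le0$ for all $k$, so $\langle\eta,y\rangle\le0$. On the other hand, a feasible point with $p\ne0$ satisfies

$$-\langle\eta,y\rangle=\langle v,p\rangle<\Psi(p)\le0 .$$

Its objective value is therefore positive. Since $\Phi(t,0)\ge0$ for all $t$, (16) follows. The strict convexity of $\Psi$ and the constraint $t-1\le0$ give the remaining admissibility condition. **Q.E.D.**

**Example.** For the inverse barrier, the functions $\varphi_\kappa$ with $\kappa>2$ may be used freely as objective or constraints, together with any tubular data, and the trajectory of every such admissible program converges to the center. For $1<\kappa\le2$, convergence to the center can fail in either role.
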